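# Universality of a Proximal Algorithm with Semialgebraic Hölder Distance. Application to Habit Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded proximal sequences of a semialgebraic function converge when the regularizing quasi distance is equivalent to the Euclidean norm. We show that no such theorem holds for Hölder distances, even under convexity. We use explicit translation invariant semialgebraic distances with convex squares. In a large enough dimension, and for a suitable convex semialgebraic objective, the algorithm asymptotically follows any prescribed trigonometric polynomial flow on a torus. For one such problem, every nonempty compact connected set of minimizers is the cluster set of a proximal sequence. Convergence from all points of a given semialgebraic set is undecidable. Convergence also fails for a nonconvex polynomial objective with a convex polynomial regularizer.

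## 1 Introduction

We study the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

for a proper lower semicontinuous function $f$, and the iteration

$$x^{k+1}\in\arg\min\Big\{f(x)+\frac1{2\lambda_k}\,q^r(x^k,x)\;:\;x\in\mathbb R^n\Big\}.\tag{1.2}$$

Here $q$ is a quasi distance, $r>1$, and the parameters $\lambda_k$ stay in a compact interval $[\lambda_-,\lambda_+]\subset(0,+\infty)$.

For the Euclidean distance and $r=2$, bounded sequences converge if $f$ is convex (Rockafellar [16]) or satisfies the Łojasiewicz inequality (Attouch and Bolte [2]). Moreno, Oliveira and Soubeyran [15] extended the second result to functions with the Kurdyka-Łojasiewicz property and to quasi distances such that

$$c_1\|x-x'\|\le q(x,x')\le c_2\|x-x'\|.\tag{1.3}$$

They interpreted convergence as the formation of a consumer's habit. Bento and Soubeyran [4] later replaced the square by more general functions of $q$.

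Condition (1.3) excludes costs that grow at different rates in different directions. Such costs are natural in the economic model, and they also occur in anisotropic proximal and preconditioned gradient methods [12, 13]. One may hope to drop (1.3) when both $f$ and $q$ are semialgebraic, or at least when both terms of (1.2) are convex as well.

Earlier counterexamples leave this open. The smooth examples in [1] and the convex examples of Bolte and Pauwels [7] use functions that are not semialgebraic. Dinh, Kurdyka and Orro [9] found polynomials whose gradient trajectories accumulate on a closed curve, but for a sub-Riemannian structure that varies from point to point. In the Euclidean setting, recent preprints show that gradient trajectories of analytic and definable functions do not even oscillate [18, 19]. We know of no earlier bounded nonconvergent sequence (1.2) with $f$ semialgebraic and $q$ a translation invariant semialgebraic distance.

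Our aim is to show that without (1.3) the method can reproduce very general dynamics. In the first three results below, $r=2$, the function $f$ is convex and semialgebraic, and $q$ is an explicit translation invariant semialgebraic distance with convex square. It satisfies

$$\|x-x'\|\le q(x,x')\le c\,\|x-x'\|^{\alpha}\qquad\text{for }\|x-x'\|\le1,\tag{1.4}$$

where $\alpha<1$ can be taken arbitrarily close to $1$.

1. Given a trigonometric polynomial vector field on a torus, there are a dimension $n$ and a function $f$ for which the iterates asymptotically follow its trajectories. This holds on an open set of starting points, for every sequence $\lambda_k$ in the given interval (Theorem 5.1).
2. For each $d$ there is a problem whose minimizers form a $d$-dimensional cube, and whose cluster sets are exactly the nonempty compact connected subsets of that cube (Theorem 5.3).
3. No algorithm decides, for problems of this kind, whether all sequences starting in a given compact semialgebraic set converge (Theorem 5.4).
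4. The first result also holds with $f$ a coercive, nonconvex polynomial and with a distance whose power $q^{26}$ is a strictly convex polynomial (Theorem 5.2).

The question of which flows a class of systems can contain, and the use of isometric embeddings to answer it, come from Tao's work on potential wells [17].

Section 2 gives the behavioral meaning of the results. Section 3 introduces the distances and two lemmas on flows. Section 4 constructs the objective functions and analyzes one proximal step. The theorems are proved in Section 5, and Section 6 concludes.

## 2 Habit Formation with Unequal Costs to Change

### 2.1 The model

In the model of [15], $x^k$ is the bundle of goods consumed in period $k$, and $f$ measures unsatisfied needs. Switching from $x$ to $x'$ costs $q(x,x')$, with disutility proportional to $q^r(x,x')$. The weight $\lambda_k$ records the consumer's experience, which may vary unpredictably within fixed bounds. A habit forms when $x^k$ converges.

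Under (1.3), small changes of the same size have comparable costs for all goods. If some goods are much harder to adjust slightly than others,, the condition fails.

### 2.2 Why the bundle can keep moving

Our consumer has three groups of goods, $a$, $b$ and $y$. The goods $a_j$ and $b_j$ come in pairs whose costs to change interact. The goods $y$ are comparatively cheap to adjust.

As needs become satisfied, $a$ and $b$ tend to zero at different rates. Because the costs interact, the cheapest way to shrink both groups also changes their composition. This effect is not the gradient of any function, so it can sustain cycles. Feasibility ties $y$ to the composition, and $y$ keeps moving over a region of fixed size.

Thus utility tends to its maximum and consecutive bundles become arbitrarily close, yet no habit forms. The conclusion resembles the indeterminacy theorem of Boldrin and Montrucchio [5] for optimal growth. Here, however, the agent is myopic and improves one fixed utility function in every period.

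## 3 Preliminaries

We write $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ for the flat torus, $|u-v|$ for its distance, and $\mathbf 1=(1,\dots,1)$. A set or function is semialgebraic if it, or its graph, is a finite Boolean combination of sets defined by polynomial inequalities. A semialgebraic function that is continuous on a closed domain satisfies the Kurdyka-Łojasiewicz inequality [6].

### 3.1 Quasi distance

A quasi distance is a nonnegative function $q$ satisfying the triangle inequality, such that $q(x,x')=q(x',x)=0$ exactly when $x=x'$. Ours will even be symmetric.

Write $x=(a,b,y)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^d$ and set

$$\psi(x)=\sum_{j=1}^N\beta(a_j,b_j)+\|x\|^r,\qquad q(x,x')=\psi(x'-x)^{1/r}.\tag{3.1}$$

We use two choices of $\beta$ and $r$. Each comes with two integers $\ell$ and $L$.

**Example 3.1** *For an integer $\ell\ge2$, let $L=2\ell+4$, $r=2$ and*

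$$\beta(a,b)=\big(|a|^{2p_1}+|b|^{2p_2}\big)^{1/2},\qquad p_1=\frac{4\ell+4}{2\ell+6},\quad p_2=\frac{4\ell+4}{2\ell+5}.$$

*Then $1<p_1<p_2<2$, and (1.4) holds with $\alpha=(\ell+1)/(\ell+3)$.*

**Example 3.2** *Let $\ell=23$, $L=2$, $r=26$ and $\beta(a,b)=(a^6+b^8)^2$. Then $\psi$ is a polynomial.*

Subscripts on $\beta$ denote partial derivatives.

**Proposition 3.1** *In both examples:*

1. *$q$ is a semialgebraic distance. The functions $\beta$ and $\psi$ are even, convex and $C^1$, and $\psi$ is strictly convex.*
2. *$rL\ge2\ell+L+3$, and for $s>0$,*
$$\beta(s^{L+2}a,s^{L+1}b)=s^{2\ell+L}\beta(a,b).\tag{3.2}$$
3. *On the quadrant $a,b>0$, the function $\beta$ is smooth with positive definite Hessian, $\beta_2>0$, and $\beta_{12}$ has a constant nonzero sign.*
4. *The derivative of $h\mapsto\beta(2h,h)$ increases from $0$ to $+\infty$ on $(0,+\infty)$.*

**Proof:** In Example 3.1, $\beta^{1/r}$ is the $4$-norm of $(|a|^{p_1/2},|b|^{p_2/2})$. In Example 3.2 it is the $13$-norm of $(|a|^{6/13},|b|^{8/13})$. All entries are subadditive, so Minkowski's inequality shows that $\beta^{1/r}$ and $\psi^{1/r}$ are subadditive.

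In Example 3.1, $\beta$ is the Euclidean norm of $(|a|^{p_1},|b|^{p_2})$. In Example 3.2 it is the square of $a^6+b^8$. These descriptions give convexity and, by the chain rule, a positive definite Hessian on the quadrant. Direct differentiation gives $\beta_2>0$ there, with $\beta_{12}<0$ in the first example and $\beta_{12}>0$ in the second.

The function $\beta$ is $C^1$ away from the origin, is $o(|a|+|b|)$ at the origin, and is superlinear at infinity. Together with the strict convexity of $\|x\|^r$, this completes items 1 and 4. Item 2 follows by substitution. ∎

### 3.2 Flows on a torus

Let $Z:\mathbb T^m\to\mathbb R^m$ be a trigonometric polynomial vector field. We denote its flow by $\varphi_t$ and a Lipschitz constant by $\Lambda$.

**Remark 3.1** *These fields include all polynomial differential equations, up to a change of variables and time. More generally, take a field on $\mathbb R^i\times\mathbb T^j$ whose components are rational in the real variables and in the sines and cosines of the angles, with positive denominators. Write each real variable as $\tan(u/2)=\sin u/(1+\cos u)$. Multiply the field by the denominators and by a high power of the product of the factors $1+\cos u$. The result is a trigonometric polynomial field. It vanishes where one of the new angles equals $\pi$, and is a positive multiple of the original field elsewhere.*

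We encode $Z$ in the antisymmetric kernel

$$A(u,v)=\frac12\sum_{i=1}^m\big(Z_i(u)+Z_i(v)\big)\sin(v_i-u_i).$$

**Lemma 3.1** *There are $N\in\mathbb N$, $\varepsilon_0>0$, $c>0$ and an even trigonometric polynomial $G$ with*

$$D^2G(0)=-I,\qquad G(0)-G(v-u)\ge c|v-u|^2,\tag{3.3}$$

*such that the following holds. For $|\varepsilon|\le\varepsilon_0$ there are trigonometric polynomial maps $\Phi,\Psi:\mathbb T^m\to\mathbb R^N$, depending smoothly on $\varepsilon$, with $\langle\Phi,\mathbf 1\rangle=\langle\Psi,\mathbf 1\rangle=0$ and*

$$\langle\Phi(u),\Phi(v)\rangle=\langle\Psi(u),\Psi(v)\rangle=G(v-u),\qquad\langle\Phi(u),\Psi(v)\rangle=\varepsilon A(u,v).\tag{3.4}$$

**Proof:** Let $K\ge1$ bound the degree of $A$ in each variable. Put

$$E(u)=\kappa\,(\cos k\cdot u,\ \sin k\cdot u)_{k\in\{-K,\dots,K\}^m},\qquad G(u)=\kappa^2\sum_k\cos k\cdot u.$$

Then $\langle E(u),E(v)\rangle=G(v-u)$. The matrix $\sum_kkk^T$ is a multiple of $I$, and the sum includes the coordinate vectors. Hence (3.3) holds for a suitable $\kappa$.

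There is a matrix $\Omega$ with $A(u,v)=\langle E(u),\Omega E(v)\rangle$. For small $|\varepsilon|$, let $R=(I-\varepsilon^2\Omega^T\Omega)^{1/2}$. The maps

$$\Phi=\tfrac1{\sqrt2}(E,\,0,\,-E,\,0),\qquad\Psi=\tfrac1{\sqrt2}(\varepsilon\Omega E,\,RE,\,-\varepsilon\Omega E,\,-RE)$$

have the required properties. ∎

By (3.4), $\|\Phi\|^2=\|\Psi\|^2=G(0)$ and $\langle\Phi,\Psi\rangle=0$. Differentiating (3.4) at $v=u$ gives, for $\mu\in\mathbb R^m$,

$$\begin{gathered}\|D\Phi\,\mu\|=\|D\Psi\,\mu\|=\|\mu\|,\qquad\langle D\Phi\,\mu,D\Psi\,\mu\rangle=0,\\ \langle\Phi,D\Psi\,\mu\rangle=-\langle D\Phi\,\mu,\Psi\rangle=\varepsilon\langle Z,\mu\rangle.\end{gathered}\tag{3.5}$$

The next lemma is a standard shadowing argument for asymptotic pseudotrajectories; compare [3].

**Lemma 3.2** *Let $s_k\downarrow0$ with $s_{k+1}\ge s_k/2$, let $0=t_0<t_1<\cdots$, and let $u_k\in\mathbb T^m$. Suppose that*

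$$\Lambda(t_{k+1}-t_k)\le\tfrac14\log\frac{s_k}{s_{k+1}},\qquad|u_{k+1}-\varphi_{t_{k+1}-t_k}(u_k)|\le M(s_k-s_{k+1}).$$

*Then $w_k=\varphi_{-t_k}(u_k)$ has a limit $\bar u$, and*

$$|w_k-\bar u|\le2Ms_0^{1/4}s_k^{3/4},\qquad|u_k-\varphi_{t_k}(\bar u)|\le2M(s_0s_k)^{1/2}.$$

**Proof:** The maps $\varphi_{\pm t_k}$ have Lipschitz constant $e^{\Lambda t_k}\le(s_0/s_k)^{1/4}$. Therefore

$$|w_{k+1}-w_k|\le M\Big(\frac{s_0}{s_{k+1}}\Big)^{1/4}(s_k-s_{k+1})\le2^{1/4}M\int_{s_{k+1}}^{s_k}\Big(\frac{s_0}s\Big)^{1/4}ds.$$

Summation gives the first estimate. Applying $\varphi_{t_k}$ gives the second. ∎

## 4 Proximal Algorithm with Hölder Distance

The standing hypotheses are:

$(\mathcal H_1)$ $q,r,\ell,L$ are those of Example 3.1 or Example 3.2;

$(\mathcal H_2)$ $\lambda_k\in[\lambda_-,\lambda_+]$, where $0<\lambda_-\le\lambda_+<+\infty$ are fixed;

$(\mathcal H_3)$ $Z:\mathbb T^m\to\mathbb R^m$ and $Y:\mathbb T^m\to\mathbb R^d$ are trigonometric polynomial maps.

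With $\Phi,\Psi$ from Lemma 3.1, define

$$X(s,u)=\big(s^2\mathbf 1+s^3\Phi(u),\ \ s\mathbf 1+s^2\Psi(u),\ \ Y(u)\big),\qquad\mathcal C=\operatorname{conv}X([0,1]\times\mathbb T^m).$$

The set $\mathcal C$ is compact and convex. It is semialgebraic by the theorems of Carathéodory and Tarski-Seidenberg.

Let $z(x)=\langle a,\mathbf 1\rangle/N$, so that $z(X(s,u))=s^2$. The objective is

$$f(x)=\begin{cases}z(x)^\ell,&x\in\mathcal C,\\+\infty,&x\notin\mathcal C.\end{cases}\tag{4.1}$$

It is convex, semialgebraic and continuous on its domain, and

$$\arg\min f=\{0\}\times\{0\}\times\operatorname{conv}Y(\mathbb T^m).$$

In particular, $f$ meets every assumption made on the objective in [15].

We first record the properties that do not need (1.3); compare [15, Proposition 4.5].

**Proposition 4.1** *For the function (4.1), the sequence (1.2) is uniquely defined from every $x^0\in\mathbb R^n$, and each iterate depends continuously on $x^0$. Its cluster set $\omega(x^0)$ is a nonempty compact connected subset of $\arg\min f$.*

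**Proof:** Each step minimizes a continuous strictly convex function on $\mathcal C$. This gives existence, uniqueness and continuity.

For $k\ge1$ we have $\psi(x^{k+1}-x^k)\le2\lambda_+(f(x^k)-f(x^{k+1}))$. Thus the steps tend to zero, and the cluster set of this bounded sequence is connected. Finally, $-\nabla\psi(x^{k+1}-x^k)/(2\lambda_k)$ belongs to $\partial f(x^{k+1})$ and tends to zero. So every cluster point is a minimizer. ∎

For $\lambda>0$, let $h(\lambda)>0$ be the solution of $N\frac d{dh}\beta(2h,h)=4\ell\lambda$. Set

$$\nu(\lambda)=\frac{h\,\beta_{12}(2h,h)}{\beta_{11}(2h,h)+\beta_{22}(2h,h)},\qquad h=h(\lambda).\tag{4.2}$$

By Proposition 3.1, both functions are smooth, $\nu$ has a constant nonzero sign, and $|\nu|\le h/2$. Neither depends on $\varepsilon$.

The next proposition is the central estimate. It says that a proximal step performs an Euler step for $Z$.

**Proposition 4.2** *For every sufficiently small $|\varepsilon|$ there is $s_*>0$ with the following property. Let $0<s\le s_*$, $u\in\mathbb T^m$, $\lambda\in[\lambda_-,\lambda_+]$ and*

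$$\|x-X(s,u)\|\le s^{L+5}.\tag{4.3}$$

*Then the minimizer of $2\lambda f+\psi(\cdot-x)$ is a point $X(s',u')$ with*

$$s'=s-h(\lambda)s^{L+1}+O(s^{L+2}),\qquad u'=u+\varepsilon\nu(\lambda)s^LZ(u)+O(s^{L+1}).\tag{4.4}$$

*The error terms are uniform in $x,u,\lambda$.*

**Proof:** Write $x=X(s,u)+s^{L+5}e$ with $e=(e_a,e_b,e_y)$ and $\|e\|\le1$. The parameters $(u,\lambda,e,\varepsilon)$ range over a compact set, and all estimates below are uniform in them. We first find a critical point on the image of $X$, and then show that it is the minimizer over all of $\mathcal C$.

*Step 1: rescaling.* Introduce unknowns $h>0$ and $\mu\in\mathbb R^m$ by

$$s'=s(1-hs^L),\qquad u'=u+s^L\mu.$$

Then $X(s',u')-x=(s^{L+2}\hat a,\ s^{L+1}\hat b,\ s^L\hat y)$, where

$$\hat a=-(2h-h^2s^L)\mathbf 1+s\zeta-s^3e_a,\qquad\hat b=-h\mathbf 1+s\eta-s^4e_b,$$

$$\zeta=\frac{(1-hs^L)^3\Phi(u')-\Phi(u)}{s^L},\qquad\eta=\frac{(1-hs^L)^2\Psi(u')-\Psi(u)}{s^L}.$$

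The vectors $\zeta,\eta,\hat y$ extend smoothly to $s=0$, and there

$$\zeta=-3h\Phi(u)+D\Phi(u)\mu,\qquad\eta=-2h\Psi(u)+D\Psi(u)\mu.\tag{4.5}$$

For small $s$, each pair $(\hat a_j,\hat b_j)$ is near $(-2h,-h)$, where $\beta$ is smooth.

Subtract $2\lambda s^{2\ell}$ from $2\lambda f(X(s',u'))+\psi(X(s',u')-x)$ and divide by $s^{2\ell+L}$. By (3.2), the result is

$$J=2\lambda\frac{(1-hs^L)^{2\ell}-1}{s^L}+\sum_j\beta(\hat a_j,\hat b_j)+s^{rL-2\ell-L}\|(s^2\hat a,s\hat b,\hat y)\|^r.$$

The last term is $s^3$ times a smooth function, because $r$ is even and $rL-2\ell-L\ge3$.

Expand each $\beta(\hat a_j,\hat b_j)$ about $(-(2h-h^2s^L),-h)$. The terms linear in $\zeta,\eta$ sum to zero, since both vectors are orthogonal to $\mathbf 1$. Hence

$$J=J_0(h;s,\lambda)+s^2J_1(h,\mu;s,u,e,\varepsilon),$$

with $J_0,J_1$ smooth near $s=0$. At $s=0$,

$$J_0=-4\ell\lambda h+N\beta(2h,h),\qquad J_1=\tfrac12\beta_{11}\|\zeta\|^2+\beta_{12}\langle\zeta,\eta\rangle+\tfrac12\beta_{22}\|\eta\|^2.$$

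Here and below, the derivatives $\beta_{ij}$ are evaluated at $(2h,h)$.

*Step 2: a critical point.* By (3.5) and (4.5), at $s=0$ we have

$$\|\zeta\|^2=9h^2G(0)+\|\mu\|^2,\qquad\|\eta\|^2=4h^2G(0)+\|\mu\|^2,$$

$$\langle\zeta,\eta\rangle=(-3+2)\,h\varepsilon\langle Z(u),\mu\rangle.$$

The last expression is where the different rates of $a$ and $b$ enter. Up to a term independent of $\mu$,

$$J_1=\tfrac12(\beta_{11}+\beta_{22})\|\mu\|^2-\varepsilon h\beta_{12}\langle Z(u),\mu\rangle.$$

Consider the system $\partial_hJ=0$, $\partial_\mu J_1=0$. At $s=0$ it has the solution $h=h(\lambda)$, $\mu=\varepsilon\nu(\lambda)Z(u)$. Its Jacobian in $(h,\mu)$ is block triangular there, with positive definite diagonal blocks. The implicit function theorem and compactness give, for small $s$, a solution

$$h=h(\lambda)+O(s),\qquad\mu=\varepsilon\nu(\lambda)Z(u)+O(s).$$

For $s>0$ this is a critical point of $J$, and it satisfies (4.4).

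*Step 3: the optimality condition.* Put $X'=X(s',u')$ and

$$\xi=2\lambda\nabla(z^\ell)(X')+\nabla\psi(X'-x).$$

By convexity, it suffices to show that $\langle\xi,\cdot\rangle$ attains its minimum over $X([0,1]\times\mathbb T^m)$ at $X'$. Define

$$H(\rho,v)=s^{-2\ell}\langle\xi,X(s\rho,v)\rangle,\qquad0\le\rho\le1/s,\quad v\in\mathbb T^m.$$

By Step 2, $H$ has a critical point at $(\rho',u')$, where $\rho'=1-hs^L$.

The gradient of $\|\cdot\|^r$ at $X'-x$ is $O(s^{(r-1)L})=O(s^{2\ell+3})$. Differentiating (3.2) and expanding as before, we find

$$\begin{aligned}\xi_a&=s^{2\ell-2}\big[c_a\mathbf 1+s(\beta_{11}\zeta+\beta_{12}\eta)+O(s^2)\big],\\ \xi_b&=s^{2\ell-1}\big[c_b\mathbf 1+s(\beta_{12}\zeta+\beta_{22}\eta)+O(s^2)\big],\\ \xi_y&=O(s^{2\ell+3}),\end{aligned}$$

with scalars $c_a=O(1)$ and $c_b=-\beta_2(2h,h)+O(s)$. Since $\Phi,\Psi\perp\mathbf 1$,

$$H(\rho,v)=P\rho^2-Q\rho+s^2\big[\rho^3F_1(v)+\rho^2F_2(v)+F_3(v)\big].\tag{4.6}$$

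Here $P,Q$ do not depend on $(\rho,v)$, and $Q=N\beta_2(2h,h)+O(s)$. Moreover, in $C^2(\mathbb T^m)$,

$$F_1=\langle\beta_{11}\zeta+\beta_{12}\eta,\Phi(\cdot)\rangle+O(s),\quad F_2=\langle\beta_{12}\zeta+\beta_{22}\eta,\Psi(\cdot)\rangle+O(s),\quad F_3=O(s).$$

*Step 4: the critical point is a global minimum.* Below, $c$ and $C$ denote positive uniform constants.

We have $\mu=O(|\varepsilon|+s)$ and $|u'-u|=O(s)$. So (3.4) and (4.5) show that the bracket in (4.6), at $\rho=\rho'$, equals

$$-(3h\beta_{11}+2h\beta_{22})\,G(v-u')+F_4(v),\qquad\|F_4\|_{C^2}=O(|\varepsilon|+s).$$

Criticality gives $\nabla F_4(u')=0$. Hence $|F_4(v)-F_4(u')|\le C(|\varepsilon|+s)|v-u'|^2$. For small $|\varepsilon|$ and $s$, (3.3) now yields

$$H(\rho',v)-H(\rho',u')\ge c\,s^2|v-u'|^2\qquad\text{for all }v.$$

Criticality in $\rho$ gives

$$2P\rho'=Q+O(s^2),\qquad|\partial_\rho H(\rho',v)|\le Cs^2|v-u'|.$$

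Thus $P$ is bounded below by a positive constant. Since $\rho\le1/s$, we get $\partial^2_\rho H=2P+O(s)\ge2c$ on the whole domain of $H$. Therefore

$$H(\rho,v)-H(\rho',u')\ge c\,s^2|v-u'|^2-Cs^2|v-u'|\,|\rho-\rho'|+c\,|\rho-\rho'|^2.$$

The right side is nonnegative when $s\le2c/C$. Hence $X'$ is the minimizer. ∎

For Example 3.2, a polynomial penalty can replace the constraint. Take $d=2m$ and $Y(u)=(\cos u_i,\sin u_i)_{i\le m}$. Choose polynomial maps with $\Phi=\tilde\Phi\circ Y$ and $\Psi=\tilde\Psi\circ Y$. With $\sigma=\sigma(x)=\langle b,\mathbf 1\rangle/N$, define

$$\begin{aligned}g(x)={}&\sigma^{46}+\|a-\sigma^2\mathbf 1-\sigma^3\tilde\Phi(y)\|^2+\|b-\sigma\mathbf 1-\sigma^2\tilde\Psi(y)\|^2\\&+\sum_{i=1}^m(y_{2i-1}^2+y_{2i}^2-1)^2.\end{aligned}\tag{4.7}$$

This polynomial is coercive, and $g(X(s,u))=s^{46}=f(X(s,u))$ for $0\le s\le1$.

**Proposition 4.3** *In this setting, let $\varepsilon,x,s,u,\lambda$ be as in Proposition 4.2, with $s_*$ decreased if necessary. For every minimizer $x^+$ of $2\lambda g+\psi(\cdot-x)$ there is a pair $(s^+,u^+)$ that satisfies the estimates (4.4) and*

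$$\|x^+-X(s^+,u^+)\|\le(s^+)^{L+5}.$$

**Proof:** Let $X'=X(s',u')$ be given by Proposition 4.2, and put $\mathcal E=2\lambda f+\psi(\cdot-x)$. Comparison with $X'$ gives

$$2\lambda g(x^+)+\psi(x^+-x)\le\mathcal E(X')=O(s^{46}).\tag{4.8}$$

Since $\beta(a,b)\ge b^{16}$, the number $s^+=\sigma(x^+)$ equals $s+O(s^{46/16})$ and lies in $(0,1)$. By (4.7) and (4.8), there is $u^+$ such that $X^+=X(s^+,u^+)\in\mathcal C$ satisfies

$$\|x^+-X^+\|=O(s^{23}).$$

This is at most $(s^+)^7=(s^+)^{L+5}$ for small $s$.

By the triangle inequality for $q$, we have $\psi=O(s^{46})$ on the segment from $x^+-x$ to $X^+-x$. Direct differentiation gives $\|\nabla\psi\|\le C\psi^{11/12}$ where $\psi\le1$. So $\psi$ varies by $O(s^{42+23})$ along that segment. Since $f(X^+)\le g(x^+)$, (4.8) implies

$$\mathcal E(X^+)-\mathcal E(X')=O(s^{65}).$$

We now bound this difference from below. Let $\Delta_j\in\mathbb R^2$ be the $(a_j,b_j)$ component of $X^+-X'$, with its entries divided by $s^4$ and $s^3$. The rescaled pairs $(\hat a_j,\hat b_j)$ of $X'-x$ lie in a fixed compact subset of the open negative quadrant, where the Hessian of $\beta$ is positive definite. Using convexity, (3.2) and $\langle\xi,X^+-X'\rangle\ge0$, we obtain

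$$\mathcal E(X^+)-\mathcal E(X')\ge c\,s^{48}\sum_j\min\{\|\Delta_j\|^2,1\}.$$

Hence $\Delta_j=O(s^8)$, and the $b$ component of $X^+-X'$ is $O(s^{11})$. Averaging its entries gives $s^+-s'=O(s^{11})$. Then $\|\Psi(u^+)-\Psi(u')\|=O(s^9)$, and (3.3)–(3.4) give $|u^+-u'|=O(s^9)$. Both differences are absorbed by the error terms in (4.4). ∎

## 5 Nonconvergence Results

We say that a sequence $\{x^k\}$ *follows* a trajectory $u(t)$ of $Z$ if there are times $t_k\uparrow+\infty$, with $t_{k+1}-t_k\to0$, such that

$$x^k-\big(0,0,Y(u(t_k))\big)\to0.$$

The cluster set of $\{x^k\}$ is then the set of limit points of $(0,0,Y(u(t)))$ as $t\to+\infty$.

**Theorem 5.1** *Assume $(\mathcal H_1)$ and $(\mathcal H_3)$, and fix $\lambda_-,\lambda_+$. There are a convex semialgebraic function $f$ of the form (4.1), a compact semialgebraic set $S\subset\operatorname{dom}f$, and an open set $\mathcal O\supset S$ such that, for every sequence $\{\lambda_k\}$ satisfying $(\mathcal H_2)$:*

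1. *every proximal sequence starting in $\mathcal O$ follows a trajectory of $Z$;*
2. *every trajectory of $Z$ is followed by a proximal sequence starting in $S$.*

**Proof:** Choose $\varepsilon$ small enough for Proposition 4.2, with $\varepsilon\nu>0$ and $\Lambda|\varepsilon|\le1/4$. Let $\mathcal O$ be the union of the open balls with center $X(s,u)$ and radius $s^{L+5}$, over $0<s\le s_*$ and $u\in\mathbb T^m$.

Let $x^0$ lie in the ball about $X(s_0,u_0)$. By induction, $x^k=X(s_k,u_k)$ for $k\ge1$, and consecutive pairs satisfy (4.4). If $s_*$ is small enough, then $s_{k+1}\ge s_k/2$ and

$$\tfrac12h(\lambda_k)s_k^L\le\log\frac{s_k}{s_{k+1}}\le2h(\lambda_k)s_k^L.\tag{5.1}$$

It follows that $s_k\downarrow0$, uniformly in $x^0$, and that $\sum_ks_k^L=+\infty$.

Put $t_0=0$ and $t_{k+1}=t_k+\varepsilon\nu(\lambda_k)s_k^L$. Then $t_k\uparrow+\infty$ and $t_{k+1}-t_k\to0$. Since $|\nu|\le h/2$, (5.1) gives

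$$t_{k+1}-t_k\le|\varepsilon|\log(s_k/s_{k+1}).$$

An Euler step differs from the flow by $O(s_k^{2L})$. So by (4.4),

$$|u_{k+1}-\varphi_{t_{k+1}-t_k}(u_k)|=O(s_k^{L+1})\le M(s_k-s_{k+1})$$

for a uniform constant $M$. Lemma 3.2 provides $\bar u$ with $|u_k-\varphi_{t_k}(\bar u)|\to0$. This proves item 1.

For item 2, fix $s_0\le s_*$ with $2Ms_0<\pi$, and let $S=X(\{s_0\}\times\mathbb T^m)$. The map $X$ has a continuous inverse on the image of $(0,1]\times\mathbb T^m$, because $s$ is the mean of the entries of $b$ and $\Psi$ is an embedding. By Proposition 4.1, $s_k$, $u_k$ and $t_k$ therefore depend continuously on $u_0$.

Lemma 3.2 shows that $u_0\mapsto\bar u$ is a uniform limit of continuous maps, and that $|\bar u-u_0|<\pi$. This map is thus homotopic to the identity of $\mathbb T^m$. It has degree one, so it is onto. ∎

**Theorem 5.2** *Let $q$ be the distance of Example 3.2, so that $q^{26}$ is a strictly convex polynomial in the displacement. Let $Z$ be a trigonometric polynomial field, let $Y(u)=(\cos u_i,\sin u_i)_{i\le m}$, and fix $\lambda_-,\lambda_+$. There are a coercive polynomial $g$ and a nonempty open set $\mathcal O$ such that, under $(\mathcal H_2)$, every sequence (1.2) with objective $g$, $r=26$ and $x^0\in\mathcal O$ follows a trajectory of $Z$.*

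**Proof:** Take $g$ from (4.7), and $\varepsilon$ and $\mathcal O$ as in the preceding proof. By Proposition 4.3 and induction, there are pairs $(s_k,u_k)$ satisfying (4.4), with $\|x^k-X(s_k,u_k)\|\le s_k^{L+5}$. The proof of item 1 of Theorem 5.1 applies unchanged. ∎

For example, let $Z$ be a constant vector with rationally independent entries, and let $Y$ be as in Theorem 5.2. In both theorems, every sequence starting in $\mathcal O$ is then bounded and has an $m$-dimensional torus as its cluster set.

**Remark 5.1** *Theorem 5.1 also applies to an explicit method on a differentiable function. For constant $\lambda$, the envelope*

$$f_\lambda(x)=\min_{x'}\{f(x')+\psi(x-x')/(2\lambda)\}$$

*is finite, convex and semialgebraic. At each point it is touched from above by a differentiable function, so it is $C^1$, and $2\lambda\nabla f_\lambda(x^k)=\nabla\psi(x^k-x^{k+1})$. With $\psi^*$ the conjugate of $\psi$, the same sequences satisfy*

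$$x^{k+1}=x^k-\nabla\psi^*\big(2\lambda\nabla f_\lambda(x^k)\big).$$

*This is a preconditioned gradient iteration of the form studied in [13].*

We next show that Proposition 4.1 gives the only restrictions on cluster sets.

**Theorem 5.3** *Assume $(\mathcal H_1)$, and fix $d\ge1$ and $\lambda_-,\lambda_+$. There is a convex semialgebraic function $f$ of the form (4.1), with*

$$\arg\min f=\{0\}\times\{0\}\times[-1,1]^d,$$

*such that the following holds. For every sequence $\{\lambda_k\}$ satisfying $(\mathcal H_2)$, the sets $\omega(x^0)$, $x^0\in\operatorname{dom}f$, are exactly the nonempty compact connected subsets of $\arg\min f$.*

**Proof:** We construct a field $Z$ whose variables include angles $\theta_1,\dots,\theta_d$, and take $Y=(\sin\theta_i)_{i\le d}$. The sine maps $[-\pi/2,\pi/2]$ homeomorphically onto $[-1,1]$. By Proposition 4.1 and Theorem 5.1, it suffices to show that every nonempty compact connected $K\subset\mathbb R^d$ is the limit set of the lift of $\theta(t)$ along some trajectory.

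*Step 1: the field.* Let $\mathcal A$ consist of the $2d$ signed coordinate vectors of $\mathbb R^d$. We use these standard facts on Smale's horseshoe [11, Sections 2.5, 6.4 and 18.2]:

- Some smooth diffeomorphism of $\mathbb T^2$, isotopic to the identity, has a hyperbolic invariant set on which it is conjugate to the shift on $\mathcal A^{\mathbb Z}$.
- This property persists under $C^1$-small perturbations.
- The coding map $\Pi:\mathcal A^{\mathbb Z}\to\mathbb T^2$ satisfies $|\Pi\iota-\Pi\iota'|\le C\vartheta^j$ whenever $\iota_i=\iota'_i$ for $|i|<j$, with constants $C$ and $\vartheta<1$.

Such a diffeomorphism is the time $2\pi$ map of a smooth equation $\dot w=B(t,w)$ that is $2\pi$-periodic in $t$. By $C^1$ approximation, we may take $B$ to be a trigonometric polynomial. Let $T_t$ be its evolution map from time $0$ to time $t$.

By Tietze's theorem, there is a continuous $V_0:\mathbb T^2\to\mathbb R^d$ with $V_0(\Pi\iota)=\iota_0$. The formula $(1-\cos t)V_0(T_t^{-1}w)/(2\pi)$, for $0\le t\le2\pi$, defines a continuous function on $\mathbb T^3$. Approximating it uniformly, we obtain a trigonometric polynomial $V$ with

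$$\Big\|\int_0^{2\pi}V(t,T_t\Pi\iota)\,dt-\iota_0\Big\|\le\frac1{4\sqrt d}\qquad\text{for all }\iota.$$

Let $Z$ be the field on $\mathbb T^{d+4}$ given by

$$\dot\tau=1,\qquad\dot w=B(\tau,w),\qquad\dot\rho=\cos\rho-1,\qquad\dot\theta=\sin\rho\;V(\tau,w).$$

Start from $\tau=0$, $w=\Pi\iota$, $\rho=\pi$, $\theta=0$. Then $\sin\rho(t)=2t/(1+t^2)$. Put $\theta^j=\theta(2\pi j)$ and $\gamma_j=1/(\pi j)$. For large $j$,

$$\|\theta^{j+1}-\theta^j-\gamma_j\iota_j\|\le\frac{\gamma_j}{2\sqrt d}.\tag{5.2}$$

If $\iota$ and $\iota'$ agree at all indices below $j$, then

$$\|\theta^j(\iota)-\theta^j(\iota')\|\le C\sum_{i=0}^{j-1}\frac{\vartheta^{j-i}}{i+1}=O(\gamma_j).\tag{5.3}$$

*Step 2: steering.* There is a sequence $c^j$ with cluster set $K$ and $\|c^{j+1}-c^j\|=o(\gamma_j)$. This is clear if $K$ is a point. Otherwise, connectedness gives an infinite polygonal path whose $i$-th portion has vertices in $K$, has edges shorter than $1/i$, and passes within $1/i$ of every point of $K$. Traverse it with steps of length $\gamma_j/\log(j+1)$, whose sum diverges.

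Fix the symbols $\iota_j$, $j\le0$, arbitrarily. Once the symbols below $j$ are chosen, let $\tilde\theta^j$ be the value of $\theta^j$ for any continuation. Choose $\iota_j\in\mathcal A$ with

$$\langle\iota_j,c^j-\tilde\theta^j\rangle\ge\|c^j-\tilde\theta^j\|/\sqrt d.$$

For the resulting sequence $\iota$, put $D_j=\theta^j-c^j$. By (5.3), $\langle\iota_j,D_j\rangle\le-\|D_j\|/\sqrt d+O(\gamma_j)$. Together with (5.2), this gives, for large $j$,

$$\|D_{j+1}\|^2\le\|D_j\|^2-\frac{\gamma_j}{2\sqrt d}\|D_j\|+C\gamma_j^2.$$

Since $\sum\gamma_j^2<\infty$, the norms $\|D_j\|$ converge and $\sum\gamma_j\|D_j\|<\infty$. Since $\sum\gamma_j=\infty$, their limit is zero. Finally, $\dot\theta\to0$, so the limit set of $\theta(t)$ is $K$. ∎

The last result shows that no computable necessary and sufficient condition for convergence can replace (1.3).

**Theorem 5.4** *Let $q$ be given by Example 3.1 with $\ell=2$, and let $\lambda_k=1$. No algorithm solves the following problem.*

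*The input consists of $N$, $d$, a compact convex semialgebraic set $\mathcal C\subset\mathbb R^{2N+d}$ and a compact semialgebraic set $S\subset\mathcal C$, both defined with integer coefficients. The question is whether, for $f=z^2$ on $\mathcal C$ and $f=+\infty$ elsewhere, every proximal sequence starting in $S$ converges.*

**Proof:** No algorithm decides whether a polynomial $P\in\mathbb Z[\kappa_1,\dots,\kappa_p]$ has an integer zero [14]. We reduce that problem to ours.

Consider the following system, with real variables $\kappa_i,I_i,T$ and angles $\tau,\phi_i,\theta$:

$$\dot\kappa_i=0,\qquad\dot T=\dot\tau=1,\qquad\dot\phi_i=\kappa_i,\qquad\dot I_i=\frac{\cos\phi_i}{2-\cos\tau},$$

$$\dot\theta=\frac1{1+P(\kappa)^2T^2}\prod_{i=1}^p\frac{I_i^2}{1+T^2}.$$

All solutions are global, and $I_i=O(t)$. We have the Fourier expansion

$$\frac1{2-\cos\tau}=\frac1{\sqrt3}\sum_{j\in\mathbb Z}(2-\sqrt3)^{|j|}e^{\mathrm ij\tau}.$$

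Termwise integration shows that $I_i$ is bounded if $\kappa_i\notin\mathbb Z$. So if $\kappa$ is not an integer zero of $P$, then $\dot\theta=O(t^{-2})$ and $\theta$ converges. If $\kappa$ is an integer zero and the angles start at $0$, each $I_i/t$ has a positive limit, and so does $\dot\theta$.

Apply Remark 3.1 to obtain a trigonometric polynomial field $Z$ with rational coefficients, and take $Y=\sin\theta$. The added points are equilibria. Every other forward trajectory of $Z$ traverses a whole forward trajectory of the system above, because the multiplying factor is continuous and positive there. Hence $Y(u(t))$ converges along every trajectory if and only if $P$ has no integer zero. By Theorem 5.1, this is equivalent to convergence of all proximal sequences starting in $S$.

It remains to compute $\mathcal C$ and $S$ from $P$. For rational $\varepsilon$, the coefficients of $\Phi,\Psi$ and the numbers $h(1),\nu(1)$ are computable real algebraic numbers. For starting points in $S$, the proof of Theorem 5.1 needs only $\varepsilon\nu>0$, $\Lambda|\varepsilon|\le1/4$, and the conclusion of Proposition 4.2 for $x=X(s,u)$.

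Write that conclusion with an explicit error constant $M_0$, and with the second estimate of (4.4) in the equivalent form

$$\big|e^{\mathrm iu'_j}-e^{\mathrm iu_j}\big(1+\mathrm i\varepsilon\nu s^LZ_j(u)\big)\big|\le M_0s^{L+1}.$$

For rational $(\varepsilon,s_*,M_0)$, it is a first order sentence over the reals, which Tarski's algorithm decides [8]. Some triple satisfies all the requirements, so enumeration finds one. The remaining smallness conditions on $s_0$ are explicit in $M_0$, $h(1)$ and $Z$, and we choose a rational $s_0$ satisfying them. This produces formulas for $\mathcal C$ and $S$. ∎

## 6 Conclusions

The equivalence (1.3) is an essential hypothesis in the convergence theory of proximal methods with quasi distances. Once its upper bound is weakened by an arbitrarily small power, semialgebraic data, convexity and translation invariance together no longer ensure convergence. The method can then follow any trigonometric polynomial flow, and a consumer who improves in every period may never form a habit.

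The dimension of our examples grows with the flow, and we have not tried to minimize it. The construction also needs interacting costs, through $\beta_{12}\ne0$. We leave open whether bounded sequences converge when $f$ is semialgebraic, $\lambda_k$ is constant, and the regularizer is a sum of strictly convex semialgebraic functions of single coordinates.

## References

[1] P.A. ABSIL, R. MAHONY and B. ANDREWS, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005), pp. 531–547.

[2] H. ATTOUCH and J. BOLTE, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program. 116 (2009), pp. 5–16.

[3] M. BENAÏM and M.W. HIRSCH, *Asymptotic pseudotrajectories and chain recurrent flows, with applications*, J. Dynam. Differential Equations 8 (1996), pp. 141–176.

[4] G.C. BENTO and A. SOUBEYRAN, *Generalized inexact proximal algorithms: habit's/routine's formation with resistance to change, following worthwhile changes*, arXiv:1306.2494 (2013).

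[5] M. BOLDRIN and L. MONTRUCCHIO, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory 40 (1986), pp. 26–39.

[6] J. BOLTE, A. DANIILIDIS and A. LEWIS, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim. 17 (2007), pp. 1205–1223.

[7] J. BOLTE and E. PAUWELS, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022), pp. 553–603.

[8] S. BASU, R. POLLACK and M.-F. ROY, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[9] S.T. DINH, K. KURDYKA and P. ORRO, *Gradient horizontal de fonctions polynomiales*, Ann. Inst. Fourier 59 (2009), pp. 1999–2042.

[10] K. KURDYKA, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998), pp. 769–783.

[11] A. KATOK and B. HASSELBLATT, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

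[12] E. LAUDE and P. PATRINOS, *Anisotropic proximal point algorithm*, arXiv:2312.09834 (2023).

[13] C.J. MADDISON, D. PAULIN, Y.W. TEH and A. DOUCET, *Dual space preconditioning for gradient descent*, SIAM J. Optim. 31 (2021), pp. 991–1016.

[14] Y. MATIYASEVICH, *Hilbert's Tenth Problem*, MIT Press, 1993.

[15] F.G. MORENO, P.R. OLIVEIRA and A. SOUBEYRAN, *A proximal algorithm with quasi distance. Application to habit's formation*, preprint (2010).

[16] R.T. ROCKAFELLAR, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. 14 (1976), pp. 877–898.

[17] T. TAO, *On the universality of potential well dynamics*, Dyn. Partial Differ. Equ. 14 (2017), pp. 219–238.

[18] *Non-oscillation of real analytic gradient trajectories*, arXiv:2612.21513 (2026).

[19] *Non-oscillation of gradient trajectories for definable potentials*, arXiv:2612.33902 (2026).
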